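# Credibility Deflation: Unique Equilibrium and Information Loss under Pareto Manipulation Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sellers can pay to inflate their ratings, and rational buyers discount what they see. We study this game on a continuous scale whose top is unattainable. Sellers differ in their honest rating and in an independent cost parameter. Our main results take that parameter to be Pareto distributed, which includes uniformly distributed gaming ability. They allow any positive continuous density of honest ratings, a general double-crossing manipulation technology, and any bounded, continuous, nondecreasing reward. Equilibrium exists and is unique without a refinement. Scaling up the stakes weakly lowers the credibility of every rating. It also garbles the rating system in Blackwell's sense over every range of stakes on which credibility strictly increases with the rating. This condition always holds when returns depend only on beliefs. Under a review-averaging technology with concave honest returns, the same conclusions hold for cost parameters whose logarithm has a log-concave density. For general cost distributions bounded away from zero and satisfying mild conditions, at most one equilibrium is free of mass points.

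## 1 Introduction

Buyers use a rating because it is informative. Sellers manipulate it because buyers and platforms use it. Goodhart's law suggests that the rating should become less informative whenever more depends on it. In equilibrium, however, manipulation changes what each score means, and those meanings change which scores are worth buying. This feedback could support several outcomes at the same stakes, and it could reverse the direct effect of raising them.

Nguyen (2026) studies the problem on a finite rating grid. Once a top bonus is so large that sellers either stay honest or jump to the top, equilibrium reduces to one equation. A larger bonus then garbles the ratings along extremal equilibria, and a tail condition gives uniqueness at sufficiently large bonuses. At moderate bonuses, sellers choose among many targets, and that paper's information comparisons are numerical. We ask whether, at ordinary stakes, equilibrium is determinate and information falls as the stakes rise.

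We answer both questions on a continuous scale under Assumptions 1 and 2 below. Suppose that the private cost parameter is Pareto distributed. The distribution of honest ratings needs no parametric form, and the technology may be quadratic, a power function, or the arithmetic of adding five-star reviews. There are three main results.

1. For every bounded, continuous, nondecreasing reward, there is exactly one equilibrium among all measurable strategies and beliefs (Theorem 1).
2. When all returns are scaled up, every rating becomes weakly less credible (Theorem 2).
3. Such an increase in stakes garbles the rating system, provided credibility remains strictly increasing in the rating (Theorem 3). Without a mechanical reward, the proviso is automatic, so any two levels of stakes are Blackwell ranked.

Uniqueness comes from a maximum principle. Given two equilibria, consider the rating at which the first pays most relative to the second. Everyone who chooses it in the second would also choose it in the first. We show that the additional entrants cannot improve its composition. The rating therefore cannot be more credible in the first equilibrium, although it must be if it pays more. The Pareto assumption is needed in this argument only to handle mass points.

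The information result faces a further obstacle. Sellers may skip whole intervals of ratings, so first-order conditions do not describe their choices. We show that higher stakes enlarge the set of honest ratings from which each displayed rating is reached. A second maximum principle then shows that, for every acceptance threshold, the old decision rule performs weakly worse against the new behavior.

### 1.1 Related literature and contribution

We take the payoff structure, quality neutrality, and the review technology from Nguyen (2026). That paper's observation that inflow dilutes a label while departures do not is the starting point for our comparison principle. Our proofs that returns increase and that rounded equilibria exist adapt its dominance and fixed-point arguments.

With a constant reward, the model is a version of the muddled-information game of Frankel and Kartik (2019). The honest rating is their natural action, and the inverse cost parameter is their gaming ability. Our double-crossing condition is a weak form of their assumption on ratios of marginal costs. They compare equilibrium sets across stakes in a two-by-two model, obtain limiting results for richer types, and study linear equilibria in a quadratic model with elliptical distributions. Fischer and Verrecchia (2000), Bénabou and Tirole (2006), Frankel and Kartik (2022), and Ball (2025) also use quadratic costs together with normal or elliptical distributions or linear rules. To our knowledge, neither uniqueness nor monotone information loss has been established with a continuum of types in both dimensions, a nonparametric distribution of natural actions, and unrestricted beliefs.

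Kartik (2009) and Chen, Ishida, and Suen (2022) study lying costs and double-crossing preferences, respectively, with one-dimensional types and belief refinements. Our technique of perturbing a maximum to obtain many contact points is borrowed from elliptic equations; see Jensen's lemma in Crandall, Ishii, and Lions (1992). The perturbation here is multiplicative, because rescaling returns is equivalent to rescaling costs.

### 1.2 Scope and organization

Manipulation is upward and honest ratings have full support. These assumptions put every interval of ratings on the equilibrium path, which matters for uniqueness. The model excludes discontinuous rewards and an attainable top score, so it does not contain Nguyen's finite-grid game. Corollary 2 treats finely rounded scales.

Section 2 sets out the model. Section 3 gives uniqueness, and Section 4 gives the information results. Sections 5 and 6 discuss examples and policy. The appendices contain the proofs.

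## 2 Model

### 2.1 Honest ratings and the cost of raising them

Ratings lie in an open interval $\mathcal Z=(\underline z,\overline z)$, possibly unbounded. A seller has quality $\theta\in\{\mathsf H,\mathsf L\}$ and honest rating $a\in\mathcal Z$, also called its *origin*.

**Assumption 1 (Honest information).** The origin has a positive continuous density $f$. The honest posterior $q(a)=\Pr(\mathsf H\mid a)$ is continuous and strictly increasing.

A seller of type $(a,\kappa)$ can display any $z\ge a$ at cost $\kappa C(a,z)$, where $C(a,z)=\int_a^z c(a,t)\,dt$. The function $c$ is continuous on $\{a\le z\}$. On $\{a<z\}$, it is positive and has a continuous derivative $c_z$.

**Assumption 2 (Manipulation technology).**

(i) $c(a,z)$ is strictly decreasing in $a$, and $C(a,z)\to\infty$ as $z\to\overline z$.

(ii) $e(a,z)=c_z(a,z)/c(a,z)$ is nondecreasing in $a$.

(iii) $\kappa$ is independent of $(\theta,a)$. It has a positive continuous density $g$ on $[1,\infty)$ that is nonincreasing for large $\kappa$.

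Part (ii) is the double-crossing condition. A better origin has a lower marginal cost, but its proportional advantage weakly shrinks as the target rises. In part (iii), the lowest cost is positive and normalized to one. Write $\psi(\kappa)=\kappa g(\kappa)$, with $\psi=0$ below one. Part (iii) implies that $\psi$ is bounded.

Assumptions 1 and 2 hold throughout. The following assumption applies only where stated.

**Assumption 3 (Cost distribution).** One of two conditions holds.

(P) Costs are Pareto: $\Pr(\kappa>x)=x^{-\eta}$ for $x\ge1$, where $\eta>0$.

(R) Marginal cost has the form $c(a,z)=u(a)\tau'(z)$ with $u,\tau'>0$, the density of $\log\kappa$ is log-concave, and the honest return $r(z)+\rho D(q(z))$, with $r$, $\rho$, and $D$ as defined below, is a concave function of $\tau(z)$.

### 2.2 Returns, stakes, and equilibrium

The *credibility* $\mu(z)$ is buyers' posterior after rating $z$. A seller maximizes $V(z)-\kappa C(a,z)$, where

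$$V(z)=s\,v(z),\qquad v(z)=r(z)+\rho D(\mu(z)).$$

The mechanical reward $r\ge0$ is bounded, continuous, and nondecreasing. Demand $D:[0,1]\to[0,\infty)$ is continuous and strictly increasing, and $\rho>0$. The parameter $s>0$ measures the *stakes*. Raising it is equivalent to making all manipulation proportionally cheaper.

**Definition 1.** An equilibrium consists of a measurable strategy $Z=\zeta(a,\kappa)\ge a$ and a measurable belief $\mu:\mathcal Z\to[0,1]$ such that almost every type chooses optimally and $\mu(Z)=\mathbb E[q(a)\mid Z]$ almost surely.

We identify equilibria whose choices agree almost surely. An equilibrium exists by Proposition A.1.

## 3 How rewards determine credibility

### 3.1 The composition of a displayed rating

Call an origin $a<z$ *active* at $z$ if $z$ is optimal for $(a,\kappa)$ for some $\kappa\ge1$. It is useful to group entrants by their marginal cost on arrival, $p=\kappa c(a,z)$.

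**Lemma 1 (Nested origins).** *Let $a<a'\le z$ and $\kappa'c(a',z)=\kappa c(a,z)>0$. Then $\kappa'>\kappa$. For any return schedule, if $z$ is optimal for $(a,\kappa)$, it is optimal for $(a',\kappa')$.*

**Lemma 2 (Continuity).** *Every equilibrium has a version in which:*

*(i) $V$ is continuous and strictly increasing;*

*(ii) $\inf q\le\mu\le q$, and $q-\mu\to0$ at both ends of $\mathcal Z$;*

*(iii) an origin $b<z$ is active at $z$ whenever $\mu(z)<q(b)$.*

We always use this version. For $p>0$, define the *slice*

$$A(z,p)=\{a<z:\ p\ge c(a,z)\text{ and } z\text{ is optimal for }(a,p/c(a,z))\}.$$

By Lemma 1, a nonempty slice is an interval with upper endpoint $z$. Let $\gamma_{z,p}$ be the measure on the types $(a,p/c(a,z))$, $a\in A(z,p)$, with weights $f(a)\psi(p/c(a,z))\,da$. Let $Q(z,p)$ be the mean of $q(a)$ under these weights.

**Lemma 3 (A floor on credibility).** *If $\mu(z)<q(z)$, the one-sided derivatives $V'(z+)\le V'(z-)$ exist. For $p$ equal to either derivative, $A(z,p)$ is nonempty and $Q(z,p)\le\mu(z)$.*

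A mass point of $Z$ pools an interval of slices. The next definition asks that this pooling conceal no information.

**Definition 2.** An equilibrium is *regular* if, at each mass point $z$, $Q(z,p)=\mu(z)$ for almost every $p$ with a nonempty slice.

An equilibrium without mass points is regular.

**Proposition 1 (Regularity).** *Under Assumption 3, every equilibrium is regular.*

### 3.2 Comparison and uniqueness

**Theorem 1 (Comparison and uniqueness).**

*(i) Consider equilibria at $(s_1,r_1)$ and $(s_2,r_2)$, where $s_1\le s_2$ and $r_1\le r_2$. If the first is regular, then $V_1\le V_2$.*

*(ii) There is at most one regular equilibrium, and hence at most one without mass points.*

*(iii) Under Assumption 3, there is exactly one equilibrium.*

Part (i) says that skepticism can offset an increase in rewards but cannot more than offset it at any rating. To see why, suppose that $V$ is smooth. Entrants at $z$ have the slice weights at $p=V'(z)$, multiplied by

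$$e(a,z)-V''(z)/V'(z).$$

This factor is nondecreasing in $a$. Making $V$ more concave adds a constant to it, which shifts relative weight toward low origins. At a maximum of $V_1-V_2$, the slopes agree and $V_1$ is weakly more concave. Any additional active origins are lower than those already present. Both effects reduce credibility. The proof makes this argument without assuming smoothness.

**Corollary 1 (Bonuses of any size).** *Assume (P), and let the reward be $r+\Delta\chi$, where $\Delta\ge0$ and $\chi:\mathcal Z\to[0,1]$ is continuous and nondecreasing. Then $\mu(z)$ is nondecreasing in $\Delta$ wherever $\chi(z)=0$, and nonincreasing wherever $\chi(z)=1$.*

Once a fully rewarded rating is less credible than an unrewarded one, the inversion therefore persists at all larger bonuses.

A *rounded game* divides $\mathcal Z$ into finitely many bins. Each cut point belongs to the bin above it. Buyers observe only the bin, and its reward is the infimum of $r$ on it.

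**Corollary 2 (Rounding).** *Under Assumption 3, as the bins become uniformly fine on compact sets, the beliefs in any sequence of rounded equilibria converge locally uniformly to the unique equilibrium belief.*

## 4 Stakes and the decision value of ratings

### 4.1 Higher stakes deflate every rating

Fix $r$ and $\rho$, and compare stakes $s_{lo}<s_{hi}$.

**Theorem 2 (Credibility deflation).**

*(i) Under Assumption 3, $\mu_{hi}(z)\le\mu_{lo}(z)$ for every $z$.*

*(ii) Under (P), an origin that is active at $z$ at the lower stakes is also active there at the higher stakes.*

Part (i) is consistent with beliefs averaging to the prior because the distribution of ratings changes as well. For the same reason, deflation is not yet a comparison of information. That comparison must also account for how often each rating appears.

### 4.2 Higher stakes reduce information

For a continuous convex decision value $B$, the value of observing the rating is

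$$I_B(s)=\mathbb E[B(\mu_s(Z_s))]-B(\Pr(\mathsf H)).$$

**Theorem 3 (Information loss).** *Under Assumption 3, suppose that $\mu_s$ is strictly increasing in the rating for every $s\in[s_{lo},s_{hi}]$. Then $I_B(s_{hi})\le I_B(s_{lo})$ for every continuous convex $B$. Equivalently, $Z_{hi}$ is a Blackwell garbling of $Z_{lo}$ as an experiment about quality.*

*If $r$ is constant, the condition on $\mu_s$ always holds, so the conclusion applies to all $0<s_{lo}<s_{hi}$.*

The proof considers a buyer who is indifferent at rating $z$ under the old beliefs and buys above it. Her gain when sellers switch to their high-stakes behavior is

$$W(z)=\mathbb E\big[(\mu_{lo}(z)-q(a))\,(\mathbf 1\{Z_{hi}\le z\}-\mathbf 1\{Z_{lo}\le z\})\big].\tag{1}$$

We show that $W\le0$. Near a positive maximum of $W$, the gain would have to come from an origin that skips that rating. Following the origin to the rating where it lands produces a gain at least as large, which gives a contradiction. Finally, the benefit of updating the decision rule is of smaller order than the change in stakes, so it vanishes when many small changes are combined.

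## 5 Illustrations

**Quadratic gaming.** Let $\mathcal Z=\mathbb R$ and $C(a,z)=(z-a)^2/2$. Then $e(a,z)=1/(z-a)$ increases with $a$. If gaming ability $1/\kappa$ is uniform on $(0,1]$, condition (P) holds with $\eta=1$. With a constant reward, equilibrium is unique and information is nonincreasing in the stakes for every $f$ and $q$ satisfying Assumption 1. In particular, $f$ may be skewed, multimodal, or heavy-tailed. The same holds for costs $(z-a)^n$ with $n>1$.

**Purchased reviews.** Let $\mathcal Z=(1,5)$ be the exact average. As in Nguyen (2026, Appendix C), moving from $a$ to $z$ takes

$$C(a,z)=\frac{z-a}{5-z}$$

five-star reviews per authentic review. Here $c(a,z)=(5-a)/(5-z)^2$, so Assumption 2(i)–(ii) holds. Pareto costs give (P) with no restriction on curvature. Alternatively, take $\tau(z)=1/(5-z)$. If the honest return is concave in $z$, it is concave in $\tau$. Condition (R) then covers exponential, gamma, and lognormal costs truncated below at one.

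## 6 Implications for rating policy

Under Assumption 3, an estimate of what a rating means becomes weakly too optimistic at every score when manipulation gets proportionally cheaper. Re-estimation removes this bias. Under the conditions of Theorem 3, it cannot raise decision value above its former level.

A targeted bonus has a different signature. Under (P), it weakly raises the credibility of unrewarded ratings, whereas a general increase in stakes weakly lowers it. Independent measurements of quality below a bonus threshold can therefore help distinguish the two changes.

Theorem 3 scales both components of the return. It does not rank changes in a bonus alone, or changes in stakes while credibility is inverted. It also leaves out manipulation expenditure and quality investment, both of which matter for welfare.

## 7 Conclusion

With Pareto costs and a double-crossing technology, rational skepticism determines a single equilibrium on a continuous rating scale. Higher stakes weakly deflate every rating and, while credibility is ordered, weakly reduce the value of ratings in every decision problem. The comparison principle applies to regular equilibria under general cost distributions. Whether uniqueness among all equilibria survives without Assumption 3 remains open.

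## Appendix A. Equilibrium foundations

Put $\Omega=s[\sup r+\rho D(1)]$. If $z$ is optimal for $(a,\kappa)$, then $\kappa C(a,z)\le\Omega$.

### Proof of Lemma 1

Assumption 2(i) gives $\kappa'>\kappa$. By part (ii), $c(a',t)/c(a,t)$ is nondecreasing in $t\ge a'$. Thus $\kappa'c(a',t)-\kappa c(a,t)$ is nonpositive below $z$ and nonnegative above it. Integration gives

$$\kappa'[C(a',t)-C(a',z)]\ge\kappa[C(a,t)-C(a,z)]\ge V(t)-V(z)\qquad(t\ge a').\qquad\blacksquare$$

### Proof of Lemma 2

Take a regular conditional distribution of types given $Z$. There is a probability-one set $\mathcal T$ of ratings $x$ at which $\mu(x)$ is an average of $q(a)$ over types for which $x$ is optimal. Sellers with large $\kappa$ move arbitrarily little. Every open interval therefore has positive probability, and $\mathcal T$ is dense.

For $x\in\mathcal T$, we have $\inf q\le\mu(x)\le q(x)$. If $b<x$ and $\mu(x)\le q(b)$, some type choosing $x$ has origin at most $b$. By Lemma 1, $b$ is then active at $x$. So for every $b<x$, either $b$ is active at $x$ or $\mu(x)>q(b)$.

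If also $b\in\mathcal T$, both alternatives imply $V(x)>V(b)$. For any $b<x<x'$ with $x,x'\in\mathcal T$, the two alternatives give

$$V(x')-V(x)\le\max\left\{\Omega\,\frac{C(b,x')-C(b,x)}{C(b,x)},\ s\big[r(x')-r(x)+\rho D(q(x'))-\rho D(q(b))\big]\right\}.\tag{A.1}$$

Let $x\uparrow z$ and $x'\downarrow z$, and then let $b\uparrow z$. The bound tends to zero. Hence $V|_{\mathcal T}$ has a continuous, strictly increasing extension, which defines a continuous $\mu$. Choices remain optimal by density.

Part (iii) follows by approximating $z$ from $\mathcal T$, since the associated cost parameters lie in $[1,\Omega/C(b,x)]$. The same compactness argument shows that the set of ratings at which $b$ is active is closed in $(b,\overline z)$.

The limit in (ii) at $\underline z$ follows from $\inf q\le\mu\le q$. A fixed $b$ is inactive near $\overline z$, because $C(b,z)>\Omega$ there. Thus $\mu\ge q(b)$ near $\overline z$, which gives the other limit. ∎

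### A.1 Choice cutoffs and existence

Let $V$ be bounded and continuous. We consider all $\kappa>0$, including hypothetical values below one. Optimal ratings exist. Adding two optimality inequalities shows that, for a fixed origin, every optimum at a higher $\kappa$ is weakly below every optimum at a lower $\kappa$. The optimum is therefore unique for all but countably many $\kappa$. Also, the values of $\kappa$ at which a given rating is optimal form an interval.

When $V$ is strictly increasing, define, for $z>a$,

$$K_a(z)=\sup\{\kappa>0:\text{some optimal rating of }(a,\kappa)\text{ exceeds }z\}.$$

This cutoff is positive, finite, nonincreasing, and right-continuous. The measure $M_a=-d\log K_a$ is the image on $(a,\overline z)$ of $d\kappa/\kappa$ under optimal choice. If $z$ is optimal for $(a,\kappa)$, then $K_a(z)\le\kappa\le K_a(z-)$. Every $\kappa$ strictly between these bounds chooses $z$.

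Call $z$ a *kink* if it is optimal for two entrants, possibly hypothetical, with different marginal costs. By Lemma 1, $K_a$ then jumps at $z$ for all $a<z$ close to $z$, including a rational one. Kinks are therefore countable. At any other rating, every $K_a$ is continuous and all entrants share one marginal cost $p(z)$. Moreover, $K_a(z)=p(z)/c(a,z)$ for each origin with such an entrant.

A mass point must be a kink. Conversely, a kink with an active origin is a mass point, because Lemma 1 gives every origin close to it a nondegenerate interval of costs above one at which it is optimal. At a mass point $z$, the substitution $p=\kappa c(a,z)$ shows that the measure of types displaying $z$ is

$$\int\gamma_{z,p}\,\frac{dp}{p}.\tag{A.2}$$

**Proposition A.1 (Existence).** *Every rounded game has an equilibrium. If the bins become uniformly fine on compact sets, every sequence of rounded equilibria has a subsequence whose beliefs converge locally uniformly to an equilibrium belief of the original game.*

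*Proof.* In a rounded game, a seller stays put or moves to a cut point. Ties have probability zero, so the mass of each quality in each bin is continuous in the belief vector. High-cost sellers give every bin a probability bounded away from zero. Bayes' rule is thus a continuous self-map of a cube, and Brouwer's theorem applies.

Equilibrium returns $V^n$ increase across bins. Otherwise, some bin would pay no more than the preceding one and would receive no entrants. It would then be strictly more credible than that bin, a contradiction. The derivation of (A.1) also applies to cut points $x<x'$, with $q(x')$ replaced by the supremum of $q$ on its bin.

By Helly's theorem, a subsequence of $V^n$ converges pointwise to a nondecreasing $V$. The bound shows that $V$ has no jumps, so convergence is locally uniform. The beliefs $\mu^n$ consequently converge locally uniformly to a continuous $\mu$.

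Each type's choices lie in a fixed compact set. They converge whenever its optimum under $V$ is unique, so $Z^n\to Z$ almost surely. For continuous compactly supported $h$, let $h^n$ equal its value at the lower edge of each bin, and zero on the first bin. Passing to the limit in

$$\mathbb E[h^n(Z^n)(q(a)-\mu^n(Z^n))]=0$$

gives Bayes' rule for $(Z,\mu)$. ∎

### A.2 Bayes' rule away from kinks

We use the following *locality property*. If a function $h$ of one variable has locally bounded variation, and is continuous and zero at every point of a Borel set $E$, then $|dh|(E)=0$ (Ambrosio, Fusco, and Pallara, 2000, Proposition 3.92).

Fix an origin $b$ and a compact interval $J\subset(b,\overline z)$. Let $F$ be the set of non-kinks in $J$ at which $b$ is active. Let $\sigma$ be any finite measure on $J$ with respect to which Lebesgue measure and $M_b$ have densities $\ell$ and $m$. Put

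$$\omega(a,z)=m(z)+\ell(z)[e(a,z)-e(b,z)].$$

Let $\nu_{z,p}$ be the measure on types $(z,\kappa)$ with weights $f(z)\mathbf 1\{\kappa c(z,z)\ge p\}g(\kappa)\,d\kappa$.

**Lemma A.1 (Composition).** *On $\{Z\in F\}$, the joint law of the rating and the type is $\sigma(dz)\,\beta_z$, where*

$$\beta_z=\omega(a,z)\,\gamma_{z,p(z)}+\ell(z)\,\nu_{z,p(z)}.$$

*For $\sigma$-almost every $z\in F$, this is a finite nonnegative measure and $\int(q(a)-\mu(z))\,d\beta_z=0$.*

*Proof.* Fix $a$. On the part of $F$ where $a$ is active,

$$\log K_a(z)+\log c(a,z)=\log K_b(z)+\log c(b,z).$$

Locality gives $M_a=\omega(a,\cdot)\sigma$ on that set. Since $g(\kappa)\,d\kappa=\psi(\kappa)\,d\kappa/\kappa$, integrating over $a$ gives the first term.

It remains to count sellers with $Z=a$. At Lebesgue-almost every $z\in F$, the monotone function $V$ is differentiable, and $V'(z)=p(z)$. Staying at $z$ then requires $\kappa c(z,z)\ge p(z)$. This inequality is also sufficient, by Lemma 1 with $a'=z$ and monotonicity of choices. These sellers give the second term. The last assertion follows from Fubini's theorem and Bayes' rule. ∎

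## Appendix B. Proofs of the main results

### Proof of Lemma 3

Choose $b<z$ and a compact neighborhood $J\subset(b,\overline z)$ of $z$ on which $\mu<q(b)$. By Lemma 2, $b$ is active throughout $J$. As a function of $C(b,\cdot)$, the return $V$ thus has a supporting line from above at every point of $J$, and is concave there. One-sided derivatives exist. The marginal cost of every entrant at an interior $x\in J$ lies in $[V'(x+),V'(x-)]$.

Almost every displayed $x\in J$ has a nonempty slice with mean at most $\mu(x)$. At a mass point, this follows from (A.2). Elsewhere, apply Lemma A.1, noting that $\beta_x\ne0$ at almost every displayed $x$. Sellers who stay at $x$ have $q(x)>\mu(x)$. The entrant part of $\beta_x$ must therefore be nonzero, with mean at most $\mu(x)$. Both $q$ and $\omega(\cdot,x)$ are nondecreasing, so Chebyshev's covariance inequality places $Q(x,p(x))$ weakly below that mean.

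Choose such pairs $(x_n,p_n)$, with $x_n\to z$ from the required side. Concavity gives $p_n\to p$. The lower endpoints of the slices are below $b$, and along a subsequence they converge to some $a_\infty\in[\underline z,b]$. Continuity gives $(a_\infty,z)\subset A(z,p)$. Since $\psi$ is bounded, dominated convergence shows that the mean of $q$ over this part of the slice is at most $\mu(z)$. Adding lower origins can only reduce it. ∎

### Proof of Proposition 1

Case (R) is in Appendix C. Assume (P). Let $\overline Q(z;b)$ be the mean of $q$ on $(b,z)$ under weights $f(a)c(a,z)^\eta$. It is strictly increasing in $b$. If a slice has lower endpoint $a(p)$, then $Q(z,p)=\overline Q(z;a(p))$.

At a mass point, $\mu(z)<q(z)$. Put $p_R=V'(z+)$, $p_L=V'(z-)$, and $a^*=\max\{a(p_R),a(p_L)\}$. For each origin, the set of $p$ whose slice contains it is an interval. Hence $a(p)\le a^*$ on $[p_R,p_L]$. By Lemma 3,

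$$Q(z,p)\le\overline Q(z;a^*)\le\mu(z).$$

By (A.2), $p_R<p_L$ and $\mu(z)$ is an average of these slice means. Thus $Q(z,p)=\mu(z)$ and $a(p)=a^*$ for almost every $p\in[p_R,p_L]$. ∎

We record three further consequences for the proof of Theorem 3.

**Lemma B.1 (Pareto composition).** *Assume (P).*

*(i) If $b<z$ and no origin below $b$ is active at $z$, then $\overline Q(z;b)\le\mu(z)$. If every origin below $z$ is active, this also holds for $b=\underline z$.*

*(ii) At a mass point, $\mu(z)=\overline Q(z;\underline z)$.*

*(iii) For each $z$, there is a number $n(z)$ such that $\Pr(Z\le z\mid a)=n(z)c(a,z)^\eta$ for every active origin $a$.*

*Proof.* Part (i) is immediate if $\mu(z)=q(z)$, and otherwise follows from Lemma 3.

For (ii), we show that $a^*=\underline z$ in the preceding proof. Suppose not. By continuity, $z$ is optimal for $(a^*,\kappa_R)$ and $(a^*,\kappa_L)$, where $\kappa_j=p_j/c(a^*,z)$ and $1\le\kappa_R<\kappa_L$. For $a$ slightly below $a^*$, the interval

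$$\kappa_R\le\kappa\le\kappa_L\,C(a^*,z)/C(a,z)$$

is nondegenerate. We claim that $z$ is optimal for all these types. They do not gain by going higher, since $\kappa c(a,t)\ge\kappa_Rc(a^*,t)$. For $t\in[a^*,z)$, monotonicity of the marginal-cost ratio gives

$$\frac{C(a,z)-C(a,t)}{C(a^*,z)-C(a^*,t)}\le\frac{C(a,z)}{C(a^*,z)}.$$

Their saving from stopping at $t$ is therefore at most that of $(a^*,\kappa_L)$. For $t<a^*$, the saving is at most $\kappa_LC(a^*,z)\le V(z)-V(a^*)\le V(z)-V(t)$. A positive mass from origins below $a^*$ thus displays $z$. This contradicts $a(p)=a^*$ almost everywhere.

For (iii), suppose that some origin is active. At a non-kink, take $n(z)=p(z)^{-\eta}$. A kink is a mass point, so $A(z,p_R)$ contains every lower origin. The rating $z$ is not optimal at marginal costs below $p_R$. Hence $K_a(z)=p_R/c(a,z)$, and we take $n(z)=p_R^{-\eta}$. ∎

### A contact lemma

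The next lemma compares two equilibria with the same $f,q,C,g$. Write $L_\lambda(\kappa)=\psi(\lambda\kappa)/\psi(\kappa)$.

**Lemma B.2 (Contact).** *Suppose that equilibrium 1 is regular. Let $I\subset(0,\infty)$ be a nondegenerate compact interval and $y:I\to\mathcal Z$ a nonincreasing map. Suppose that, for every $\lambda\in I$ and $y=y(\lambda)$:*

*(a) $\mu_2(y)<\mu_1(y)$;*

*(b) if $a<y$, $\kappa\ge1$, and $y$ is optimal for $(a,\kappa)$ in equilibrium 2, then $\lambda\kappa\ge1$ and $y$ is optimal for $(a,\lambda\kappa)$ in equilibrium 1.*

*Then, for almost every $\lambda$, there is a probability measure $\beta$ on types for which $y$ is optimal in equilibrium 2 such that*

$$\int q\,d\beta\le\mu_2(y),\qquad\int(q-\mu_1(y))L_\lambda\,d\beta\ge0.\tag{B.1}$$

*The hypotheses cannot all hold under (P). Nor can they hold if $\log\kappa$ has a log-concave density and $I\subset[1,\infty)$.*

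*Proof.* By (a), $\mu_2(y)<q(y)$. Put $p=V_2'(y+)$. Lemma 3 and (b) give

$$\varnothing\ne A_2(y,p)\subset A_1(y,\lambda p),\qquad Q_2(y,p)\le\mu_2(y).\tag{B.2}$$

Origins in $A_1(y,\lambda p)\setminus A_2(y,p)$ lie below the smaller slice, so they have $q(a)<\mu_1(y)$. Deleting them weakly raises an integral of $q-\mu_1(y)$.

*Case 1: $y(\lambda)$ is a kink of either equilibrium.* Kinks are countable and $y(\cdot)$ is monotone. Almost every such $\lambda$ therefore belongs to a nondegenerate interval on which $y(\cdot)$ is constant. By (B.2), this value is a mass point of equilibrium 1. Regularity gives $Q_1(y,\lambda p)=\mu_1(y)$ for almost every $\lambda$ in the interval. After deleting the additional origins, the weights of this slice are $L_\lambda$ times those of $\gamma^2_{y,p}$. Normalizing $\gamma^2_{y,p}$ gives (B.1).

*Case 2: $y(\lambda)$ is a kink of neither equilibrium.* By Lemma 2(iii), these ratings can be covered by countably many compact intervals $J$, each with an origin $b<\min J$ that is active throughout $J$ in equilibrium 2. Fix one such pair. Let $E$ be the Borel set of these ratings in $J$.

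Let $N$ be the image of $d\lambda/\lambda$ under $y(\cdot)$. Then $N=-d\log\Lambda$, where

$$\Lambda(z)=\sup\big(\{\min I\}\cup\{\lambda\in I:y(\lambda)>z\}\big).$$

Exactly one $\lambda$ maps to each $z\in E$, since otherwise (B.2) would make $z$ a kink. Thus $\Lambda$ is continuous at $z$ and equals that $\lambda$. By (b), $K_b^1=\Lambda K_b^2$ on $E$. Locality gives $M_b^1=M_b^2+N$ there.

Apply Lemma A.1 to both equilibria, taking $\sigma$ to be the sum of Lebesgue measure, $M_b^1$, $M_b^2$, and $N$ on $J$. At $N$-almost every $y\in E$,

$$\omega_1(a,y)=\omega_2(a,y)+\xi,\qquad \xi=\frac{dN}{d\sigma}(y)>0.$$

Consider the nonzero finite measure $\beta_y^2+\xi\gamma^2_{y,p}$. Its mean of $q$ is at most $\mu_2(y)$, by Lemma A.1 and (B.2). Multiply it by $L_\lambda$ and map $(a,\kappa)$ to $(a,\lambda\kappa)$. The result is exactly $\beta_y^1$ with the additional origins deleted. This includes the sellers who stay, since the same operation takes $\nu_{y,p}$ to $\nu_{y,\lambda p}$. Bayes' rule in equilibrium 1 gives the second inequality in (B.1). Normalization yields $\beta$.

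For the last assertions, note that in both cases $a$ is a nondecreasing function of $\kappa$ under $\beta$, and $\kappa,\lambda\kappa\ge1$. Under (P), $L_\lambda$ is constant. Under log-concavity with $\lambda\ge1$, it is nonincreasing. Chebyshev's inequality then gives

$$\int(q-\mu_1(y))L_\lambda\,d\beta\le(\mu_2(y)-\mu_1(y))\int L_\lambda\,d\beta<0,$$

contrary to (B.1). ∎

If $\lambda\ge1$ and $y(\lambda)$ maximizes $V_1-\lambda V_2$ over $\mathcal Z$, condition (b) follows from

$$V_1-\lambda\kappa C(a,\cdot)=(V_1-\lambda V_2)+\lambda\,[V_2-\kappa C(a,\cdot)].\tag{B.3}$$

Since $V_2$ is strictly increasing, any selection of maximizers over a fixed set is nonincreasing in $\lambda$.

### Proof of Theorem 1

For (i), the ordering of the parameters gives

$$V_1-V_2\le s_1\rho\,[D(\mu_1)-D(\mu_2)].$$

The right side vanishes at both ends of $\mathcal Z$. Suppose that $\sup(V_1-V_2)=2M>0$. Then $E=\{V_1-V_2\ge M\}$ is compact, and $\mu_1-\mu_2\ge2\delta$ on $E$ for some $\delta>0$. For all $\lambda\ge1$ close to one, $V_1-\lambda V_2$ attains its maximum at a point $y\in E$. Lemma B.2 supplies (B.1) for values of $\lambda$ arbitrarily close to one.

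Set $t=\mu_2(y)+\delta$, so that $t\le\mu_1(y)-\delta\le q(y)-\delta$. Uniformly over $y\in E$, origins with $q(a)<t$ have $C(a,y)$ bounded away from zero. Those for which $y$ is optimal therefore have $\kappa\le\overline\kappa$, for a fixed $\overline\kappa$.

By Assumption 2(iii), when $\lambda$ is close enough to one, $L_\lambda\le1+\delta/2$ everywhere and $L_\lambda\ge1-\delta/2$ on $[1,\overline\kappa]$. Hence $(q-t)L_\lambda\le q-t+\delta/2$ under $\beta$. It follows that

$$0\le\int(q-\mu_1(y))L_\lambda\,d\beta\le\int(q-t)L_\lambda\,d\beta\le-\delta/2,$$

a contradiction.

For (ii), apply (i) in both directions. Equal returns imply equal beliefs and almost surely equal choices. Part (iii) follows from Propositions 1 and A.1. ∎

### Proofs of Corollaries 1 and 2

Adding a constant to the reward leaves choices and beliefs unchanged. For $\Delta'>\Delta$, Theorem 1(i) therefore gives

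$$0\le V_{\Delta'}-V_\Delta\le s(\Delta'-\Delta).$$

Subtracting the change in the mechanical return proves Corollary 1. Corollary 2 follows from Proposition A.1 and uniqueness. ∎

### Proof of Theorem 2

**Part (i).** The difference $v_{hi}-v_{lo}$ vanishes at both ends. Suppose that it is positive somewhere. For $\lambda$ near $s_{hi}/s_{lo}>1$, the function $V_{hi}-\lambda V_{lo}$ then attains its maximum at a point where $\mu_{hi}>\mu_{lo}$. This contradicts Lemma B.2, with the high-stakes equilibrium as equilibrium 1.

**Part (ii).** We apply the contact lemma inside an interval that some origin skips at the higher stakes. Suppose that $x>b$ is optimal for $(b,\kappa_{lo})$ at the lower stakes, with $\kappa_{lo}\ge1$, but that $b$ is inactive at $x$ at the higher stakes.

Put $\kappa^\circ=\max\{K_b^{hi}(x),1\}$. At the higher stakes, $(b,\kappa^\circ)$ has an optimum below $x$, obtained as a limit from larger costs. Let $z'$ be the largest one. Let $z''$ be its smallest optimum above $x$, with $z''=\overline z$ if there is none. In the latter case $\kappa^\circ=1$, since otherwise a limit from smaller costs would provide one.

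For $\lambda\ge\lambda_0=\kappa_{lo}/\kappa^\circ$, define on $[b,\overline z)$

$$h=V_{hi}-\kappa^\circ C(b,\cdot)-U,\qquad h_\lambda=V_{lo}-\lambda\kappa^\circ C(b,\cdot)-U_\lambda,\qquad w_\lambda=h_\lambda-\lambda h.$$

The constants $U$ and $U_\lambda$ make the maxima of $h$ and $h_\lambda$ zero. Thus $h<0$ on $(z',z'')$, and $w_\lambda\le0$ at those endpoints that belong to $\mathcal Z$. Also $w_{\lambda_0}(x)>0$. By continuity, $w_\lambda(x)>0$ on some interval $I=[\lambda_0,\lambda_0+\varepsilon]$.

*Locating the maximum.* Write

$$w_\lambda=s_{lo}(v_{lo}-v_{hi})+\big[(s_{lo}-\lambda s_{hi})v_{hi}+\lambda U-U_\lambda\big].$$

The first term is nonnegative by part (i). The bracket is monotone, and it is nonpositive at $z'$ and at $z''$ if $z''<\overline z$. If $z''=\overline z$, then $\lambda\ge1$ and the bracket is decreasing. In both cases,

$$w_\lambda\le s_{lo}(v_{lo}-v_{hi})\quad\text{on }(z',z'').$$

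The right side vanishes at $\overline z$. Hence $w_\lambda$ attains a positive maximum over $(z',z'')$ at some $y=y(\lambda)$, and $\mu_{hi}(y)<\mu_{lo}(y)$. This is condition (a), with the low-stakes equilibrium as equilibrium 1.

*Verifying condition (b).* Let $y$ be optimal at the higher stakes for $(a,\kappa)$, where $a<y$ and $\kappa\ge1$. If $a\le b$, Lemma 1 makes $y$ optimal for some $(b,\kappa')$ with $\kappa'\ge1$. Monotonicity of choices and the definitions of $z'$ and $z''$ force $\kappa'=\kappa^\circ$. This contradicts $h(y)<0$, so $a>b$.

Let $\Phi=\kappa C(a,\cdot)-\kappa^\circ C(b,\cdot)$. By Assumption 2(ii), $\Phi'/c(b,\cdot)$ is nondecreasing. At each endpoint $t\in\{z',z''\}$ feasible for $a$, optimality gives

$$\Phi(t)\ge\Phi(y)-h(y)>\Phi(y).$$

Thus $\Phi$ decreases before $z'$ if $z'$ is feasible, and increases after $z''$ if $z''$ is feasible. The inequality therefore holds at every feasible $t\notin(z',z'')$. For those $t$,

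$$h_\lambda(t)-\lambda\Phi(t)\le-\lambda\Phi(t)\le\lambda h(y)-\lambda\Phi(y)\le h_\lambda(y)-\lambda\Phi(y).$$

Up to a constant, $h_\lambda-\lambda\Phi$ is the low-stakes payoff of $(a,\lambda\kappa)$. That type thus weakly prefers $y$ to all ratings outside $(z',z'')$. Identity (B.3) handles the ratings inside.

Finally, $\lambda\kappa\ge1$. This is clear if $z''=\overline z$. Otherwise, $\Phi'$ is positive somewhere, which requires $\kappa>\kappa^\circ$, and so $\lambda\kappa>\kappa_{lo}\ge1$. All hypotheses of Lemma B.2 hold, which is impossible under (P). ∎

### Proof of Theorem 3

Write $\mu=\mu_{lo}$. For $a<z$, put

$$d(a,z)=f(a)\big[\Pr(Z_{hi}\le z\mid a)-\Pr(Z_{lo}\le z\mid a)\big],\qquad Y(z)=\int_{\underline z}^z d(a,z)\,da.$$

The conditional probabilities are computed from optimal choices at every origin. Both $d(a,\cdot)$ and $Y$ are right-continuous. The function in (1) is $W(z)=\int_{\underline z}^z(\mu(z)-q(a))\,d(a,z)\,da$. Steps 1–4 prove that $W\le0$, and Step 5 derives the information ranking.

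**Step 1: a maximal violation.** Bayes' rule and Fubini's theorem give

$$W(z)=\mathbb E\big[(\mu-\mu_{hi})(Z_{hi})\,\mathbf 1\{Z_{hi}\le z\}\big]+\int_{\underline z}^zY\,d\mu.$$

By Theorem 2(i), the first term is nondecreasing and right-continuous. The second is continuous. Hence $W$ is upper semicontinuous. By (1), it vanishes at both ends.

Suppose that $\sup W>0$. For small $\varepsilon>0$, the function $W+\varepsilon\mu$ has a maximizer $y$ with $W(y)>0$. For all $z>y$, we then have $\int_y^z(Y+\varepsilon)\,d\mu\le0$. Since $\mu$ is strictly increasing and $Y$ is right-continuous,

$$W(y)>0,\qquad Y(y)<0.\tag{B.4}$$

Appendix C rules out (B.4) under (R). Assume (P) in Steps 2–4. Activity refers to the lower stakes. By Theorem 2(ii) and Lemma B.1(iii), there are numbers $k(z)$ such that

$$d(a,z)=k(z)f(a)c(a,z)^\eta\quad\text{whenever }a\text{ is active at }z.\tag{B.5}$$

**Step 2: the violation comes from inactive origins.** Let $\alpha$ be the infimum of the origins active at $y$, with $\alpha=y$ if there are none. Define

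$$S(b)=\int_{\underline z}^b d(a,y)\,da,\qquad T(b)=\int_{\underline z}^bS\,dq+(\mu(y)-q(b))\,S(b)_+ .$$

Values at $\underline z$ are understood as limits. Lemma 2 gives $q(\alpha)\le\mu(y)$. Integration by parts yields

$$W(y)=\int_{\underline z}^\alpha S\,dq+(\mu(y)-q(\alpha))S(\alpha)+\int_\alpha^y(\mu(y)-q(a))\,d(a,y)\,da.$$

We distinguish two cases.

- *Case A: $\alpha<y$ and $k(y)<0$.* The last integral is nonpositive by (B.5) and Lemma B.1(i). Hence $W(y)\le T(\alpha)$.
- *Case B: $\alpha=y$ or $k(y)\ge0$.* The last integral is at most $(\mu(y)-q(\alpha))(Y(y)-S(\alpha))$. Since $Y(y)<0$, again $W(y)\le T(\alpha)$. In this case, also $S(\alpha)\le Y(y)<0$.

Thus $T(\alpha)>0=T(\underline z)$, and $T$ has a smallest maximizer $b_1$ on $(\underline z,\alpha]$. Let

$$\mathcal B=\{b<\alpha:\ d(b,y)>0\text{ and }S(b)>0\}.$$

On any interval below $\alpha$ that avoids $\mathcal B$, the absolutely continuous function $S_+$ is nonincreasing. On that interval,

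$$dT=(S-S_+)\,dq+(\mu(y)-q)\,dS_+\le0.$$

Since $b_1$ is the smallest maximizer, points of $\mathcal B$ must approach it from below. Therefore

$$\sup_{b\in\mathcal B}T(b)\ge W(y).\tag{B.6}$$

**Step 3: following an origin to its next rating.** Fix $b\in\mathcal B$. Since $d(b,y)>0$, some sellers from $b$ go beyond $y$ at the lower stakes. Let $z=z(b)>y$ be the first rating above $y$ at which $b$ is active. It exists because activity is a closed condition and $b$ is inactive at $y$.

No origin $a\le b$ is active on $[y,z)$. Lemma B.1(i) and continuity give $\overline Q(z;b)\le\mu(z)$. By Lemma B.1(ii), $z$ is not a mass point at the lower stakes. Since it has an active origin, it is not a kink either. For $a\le b$, it follows that

$$\Pr(Z_{lo}\le z\mid a)=\Pr(Z_{lo}\le y\mid a),\qquad\text{and so}\qquad d(a,z)\ge d(a,y).$$

In particular, $d(b,z)>0$, so $k(z)>0$. By (B.5) and $\overline Q(z;b)\le\mu(z)$, origins above $b$ make a nonnegative total contribution to $W(z)$. Hence

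$$W(z)\ge\int_{\underline z}^b(\mu(z)-q(a))\,d(a,y)\,da=T(b)+(\mu(z)-\mu(y))S(b)\ge T(b).\tag{B.7}$$

**Step 4: the contradiction.** There is $y'>y$ such that $z(b)\ge y'$ for all $b\in\mathcal B$.

In Case A, fix $a_0\in(\alpha,y)$. By right-continuity, $d(a_0,\cdot)<0$ on some interval $[y,y')$. But $d(a_0,z(b))>0$, since $a_0$ is active at $z(b)$ and $k(z(b))>0$.

In Case B, $S(\alpha)<0$ implies that $\mathcal B$ is bounded above by some $\overline b<\alpha$. This origin is inactive on an interval $[y,y')$, and so is every lower origin.

Equations (B.6) and (B.7) now give

$$\sup_{b\in\mathcal B}\,[W(z(b))+\varepsilon\mu(z(b))]\ge W(y)+\varepsilon\mu(y')>W(y)+\varepsilon\mu(y).$$

This contradicts the choice of $y$. Hence $W\le0$.

**Step 5: from fixed rules to optimal rules.** First suppose that $B'=\varphi\circ D$, where $\varphi$ is nondecreasing and Lipschitz. The tangent to $B$ at $m$ satisfies

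$$\widehat B(m,x):=B(m)+B'(m)(x-m)=\widehat B(1,x)+\int_m^1(t-x)\,dB'(t).$$

Consequently,

$$\mathbb E\widehat B(\mu(Z_{hi}),q(a))-\mathbb E\widehat B(\mu(Z_{lo}),q(a))=\int_{\mu(\mathcal Z)}W(\mu^{-1}(t))\,dB'(t)\le0.$$

Bayes' rule lets us replace $q(a)$ by $\mu_{hi}(Z_{hi})$ in the first expectation and by $\mu(Z_{lo})$ in the second. Also $B(x)-\widehat B(m,x)\le|B'(x)-B'(m)|\,|x-m|$. Therefore

$$I_B(s_{hi})-I_B(s_{lo})\le\operatorname{Lip}(\varphi)\,\|D(\mu_{lo})-D(\mu_{hi})\|_\infty\,\|\mu_{lo}-\mu_{hi}\|_\infty.\tag{B.8}$$

Theorem 1(i) gives $s_{lo}v_{lo}\le s_{hi}v_{hi}$. Together with deflation, this implies

$$0\le\rho\,[D(\mu_{lo})-D(\mu_{hi})]\le(1-s_{lo}/s_{hi})\,[\sup r+\rho D(1)].$$

Divide the interval of stakes into $n$ equal steps and apply (B.8) to each. The first norm is $O(1/n)$. The second tends to zero uniformly across steps, because $D^{-1}$ is uniformly continuous. Summing and letting $n\to\infty$ gives $I_B(s_{hi})\le I_B(s_{lo})$.

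Functions of this form approximate every $(\,\cdot-t)_+$ uniformly. The inequality thus extends to every continuous convex $B$. For two states and an interior prior, this convex-order comparison of posteriors is equivalent to garbling (Blackwell, 1953). Finally, if $r$ is constant, Lemma 2(i) makes $\mu_s$ strictly increasing at every $s$. ∎

## Appendix C. Separable review technologies

This appendix completes the proofs of Proposition 1 and Theorem 3 under (R).

**Returns are concave in $\tau$.** Here $C(b,\cdot)$ is an increasing affine function of $\tau$. By the proof of Lemma 3, $V$ is locally concave in $\tau$ wherever $\mu<q$. Also $V\le V^0:=s[r+\rho D(q)]$, and $V^0$ is concave in $\tau$.

Suppose that $V$ falls below one of its chords. Take the leftmost minimizer of $V$ minus that chord. At this interior point, $V<V^0$, so $V$ is concave nearby. A concave function with an interior minimum is constant near it. This contradicts the choice of the leftmost minimizer.

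**Every equilibrium is regular.** Let $\widetilde Q(z,p)$ be the mean of $q$ over all $a<z$ under weights $f(a)\psi(p/c(a,z))$, whenever their integral is positive. For $p<p'$, log-concavity makes

$$\psi(p/c(a,z))\,/\,\psi(p'/c(a,z))$$

nondecreasing in $a$ wherever the denominator is positive. Thus $\widetilde Q(z,p)$ is nonincreasing in $p$.

Concavity of $V$ makes first-order conditions sufficient, so $Q=\widetilde Q$ for $p\in[V'(z+),V'(z-)]$. By Lemma 3,

$$\widetilde Q(z,p)\le\mu(z)\qquad\text{for all }p\ge V'(z+)\text{ at which it is defined}.\tag{C.1}$$

If $\mu(z)=q(z)$, this inequality is immediate. At a mass point, $\mu(z)$ is an average of slice means that are all at most $\mu(z)$. Almost all of them must equal it, which proves regularity.

**The inequalities (B.4) are incompatible.** Put $p_i=V_i'(y+)$ for $i\in\{lo,hi\}$. Concavity gives

$$\Pr(Z_i\le y\mid a)=\Pr\big(\kappa\ge p_i/c(a,y)\big)\qquad(a<y).$$

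Hence $Y(y)<0$ implies $p_{hi}>p_{lo}$. By (C.1) at the lower stakes,

$$W(y)=-\int_{p_{lo}}^{p_{hi}}\int_{\underline z}^y(\mu_{lo}(y)-q(a))\,f(a)\,\psi(p/c(a,y))\,da\,\frac{dp}{p}\le0.\qquad\blacksquare$$
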